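\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cond}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{bsp}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{Uncertainty quantification under local differential privacy\\ when users do not arrive in random order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
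\noindent Locally private stochastic gradient descent questions each of $n$ users once, on arrival. For identically distributed users its block bootstrap gives confidence intervals of parametric length. We ask what can be achieved if early and late users differ and the target is the minimizer for the pooled population. We show that the problem then becomes nonparametric, and we determine the minimax rate over all sequentially interactive protocols as a function of the drift. Let $N=n\epsilon^2$, where $\epsilon$ is the privacy budget. A single change point at a known time raises the rate to $N^{-1/2}\log N$ for a quantile. It raises it to $N^{-s/(2s+d-1)}$ for quantile regression with $d\ge2$ coefficients and an $s$ times differentiable mean gradient. The parametric rate survives precisely if the drift is $O(N^{-1/(2s)})$. We also construct a one-bit protocol that minimizes the average of an arbitrary sequence of convex Lipschitz losses with excess risk $N^{-\min\{1/2,\,2/(d+1)\}}$, up to logarithmic factors, and we prove that this exponent is optimal.
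\end{abstract}

\section{Introduction}

Statistics are increasingly computed from records that their owners do not want to disclose. Under {\it local differential privacy} (LDP) every user randomizes a record before it leaves the device \citep{dwork,kasi}. For convex $M$-estimation the standard method is {\it locally private stochastic gradient descent} (LDP-SGD). The server sends its current iterate to the next user, receives a privatized gradient and takes a step \citep{djw}.

\citet{dg} obtain confidence intervals for this method from a block bootstrap of the iterates. They resample iterates because the bootstrap of \citet{fang} would need the gradient of each user at many points, which is expensive under LDP. One point per user is enough in their setting because all users have the same distribution: by the time most of them arrive, the server knows where to ask. The procedures of \citet{liu23}, \citet{liu26} and \citet{cai} for quantiles and quantile regression also work with a single population.

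A one-pass protocol, however, takes the users as they come. Time zones, weekdays or a staged roll-out make early users differ from late ones. Suppose that the target is the median of all users, or the regression fitted to all of them. Then the early users have to be questioned before anyone knows where the target lies. What does this cost, and can the server still avoid learning about many points from each user?

Work on interaction in LDP \citep{stu,jmnr,dagan} takes the data to be identically distributed or lets the server choose whom to ask. For example, \citet{aamand} estimate a quantile of a fixed data set by visiting the users in random order. The guarantees that we know to hold in every order come from non-interactive protocols. For general convex Lipschitz losses in dimension $d$, the best of these is the excess risk $(n\epsilon^2)^{-1/(d+1)}$, up to logarithms, of \citet{stu}. \citet{wang} improve on it when every individual loss is very smooth, which excludes quantile regression. Lower bounds for non-interactive protocols do not answer our question, since the server may adapt to everything it has heard. A gap between random and arbitrary order is known for streaming algorithms, where the constraint is memory \citep{guha}.

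\textbf{Our Contribution:} We determine the minimax rate for estimators and confidence regions up to constant factors, for every dimension, every integer smoothness and every amount of drift (Theorems~\ref{lower} and~\ref{upper}). The rate is not parametric once the drift exceeds an explicit threshold, even for the median. The loss needs both constraints, since it disappears if either privacy is dropped or the users are shuffled. We then remove all regularity assumptions. For an arbitrary sequence of convex Lipschitz losses we construct a finite-sample confidence band for the pooled risk (Theorem~\ref{band}). Minimizing the band gives the optimal exponent for the excess risk, which for $d\ge3$ is twice the exponent of \citet{stu}. The upper bounds hold for all convex Lipschitz losses. The lower bounds already hold for the two examples of \citet{dg}.

{\bf Notations:} $\|\cdot\|$ is the Euclidean norm and $e_1,\dots,e_d$ is the standard basis. $\TV$ and $\KL$ denote total variation distance and Kullback--Leibler divergence, and $\hat\psi(\omega)=\int\psi(t)e^{-i\omega t}dt$. Throughout, $0<\epsilon\le1$ and $N=n\epsilon^2$. The positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as $d$, but never on $n$, $\epsilon$ or the drift. We write $a\asymp b$ if $cb\le a\le Cb$.

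\section{Preliminaries and Background}

{\bf $M$-estimation with heterogeneous users.} Let $\Theta=[-1,1]^d$. Let $\ell(\theta,x)$ be a convex loss with a subgradient $g(x,\theta)$ satisfying $\|g\|_\infty\le1$ (Assumption~\ref{A1} in the appendix). User $i$ holds $X_i\sim P_i$, and $X_1,\dots,X_n$ are independent. Put
\[
L(\theta)=\frac1n\sum_{i=1}^n\E[\ell(\theta,X_i)],\qquad R_i(\theta)=\E[g(X_i,\theta)],\qquad R=\frac1n\sum_{i=1}^nR_i .
\]
The target $\theta_\star$ minimizes $L$ over $\Theta$. The laws $P_i$ may be point masses, in which case $L$ is the empirical risk of a fixed data set in a fixed order.

Our main example is quantile regression with an intercept at level $\tau\in(0,1)$. Here $x=(w,y)\in[-1,1]^{d-1}\times\R$, the design vector is $z=(1,w)$, and
\begin{equation}\label{qr}
\ell(\theta,x)=(z^T\theta-y)_+-(-y)_+-\tau z^T\theta,\qquad g(x,\theta)=(\mathbb I\{y\le z^T\theta\}-\tau)z .
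\end{equation}
This is the check loss minus its value at $\theta=0$. For $d=1$ the target is a quantile.

\medskip\noindent
{\bf Online protocols.} We allow any adaptation to the past. The server cannot reorder the users or return to one of them.

\begin{defi}
An {\it online $\epsilon$-LDP protocol} generates reports $O_i\sim Q_i(\cdot\mid X_i,O_1,\dots,O_{i-1})$, $i=1,\dots,n$, with values in standard Borel spaces, where
\[
Q_i(A\mid x,o_1,\dots,o_{i-1})\le e^\epsilon Q_i(A\mid x',o_1,\dots,o_{i-1})
\]
for all arguments. Estimators and confidence regions are functions of $O_1,\dots,O_n$. Randomness used by the server is counted as part of the reports.
\end{defi}

\begin{bsp}[LDP-SGD]\label{sgd}
User $i$ reports $O_i=g(X_i,\theta_{i-1})+\zeta_i$, where $\zeta_i$ has independent Laplace coordinates of scale $2d/\epsilon$. The iterate $\theta_i$ is the projection of $\theta_{i-1}-\eta_iO_i$ onto $\Theta$, and $\theta_0=0$.
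\end{bsp}

\begin{bsp}[Randomized response for a vector]\label{bit}
The following is a one-bit form of the mechanism of \citet{djw} for Euclidean balls. Let $\phi(x)\in\R^D$ with $\|\phi(x)\|\le\Gamma$ for all $x$. Append one coordinate to obtain a vector $\tilde\phi(x)$ of norm exactly $\Gamma$. The server draws a standard normal vector $\tilde G=(G,G_0)\in\R^{D}\times\R$. The user returns $S=\sign\langle\tilde G,\tilde\phi(X)\rangle$ with probability $e^\epsilon/(1+e^\epsilon)$, and the opposite sign otherwise. This is $\epsilon$-LDP. The server computes
\[
Z=\sigma SG,\qquad \sigma=\Gamma\sqrt{\pi/2}\,\coth(\epsilon/2)\in[\Gamma,3\Gamma/\epsilon].
\]
For every law of $X$, all $a\in\R^D$ and all $\lambda\in\R$ we have (see Section~\ref{pfbit})
\begin{equation}\label{mgf}
\E[Z\mid X]=\phi(X),\qquad \E\exp\big(\lambda\langle a,Z-\E Z\rangle\big)\le\exp\big(2\lambda^2\sigma^2\|a\|^2\big).
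\end{equation}
One report therefore answers any number of queries $\langle a,\phi(X)\rangle$ with $\|a\|\le1$, each with noise of order $\Gamma/\epsilon$. This is the factorization principle of \citet{enu}.
\end{bsp}

\section{Inference under an Arbitrary Arrival Order}\label{main}

We begin with regular models (Assumption~\ref{A2} in the appendix). Each $R_i$ is strongly monotone with constant $\kappa$ and has $s\ge1$ derivatives bounded by $M$. Moreover $R(\theta_\star)=0$ and
\[
\|R_i(\theta_\star)\|_\infty\le\rho\qquad(i=1,\dots,n).
\]
We call $\rho\in[0,1]$ the {\it drift}. Identically distributed users have drift $0$, and for $\rho=1$ the inequality is no restriction. Define
\begin{equation}\label{rate}
u=\max\{1,\rho N^{1/(2s)}\},\qquad
r=\begin{cases}N^{-1/2}\,(1+\log u),&d=1,\\[2pt] N^{-1/2}\,u^{s(d-1)/(2s+d-1)},&d\ge2.\end{cases}
\end{equation}
The first theorem shows that no protocol achieves a better rate than $r$.

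\begin{thm}\label{lower}
Consider the loss \eqref{qr}, and let $M\ge1$ and $0<\kappa\le\min\{\tau,1-\tau\}/(12d)$. There is a constant $c=c(d,s,\tau)>0$ with the following property. For all $N\ge2$, all $\rho\in[0,1]$ and every online $\epsilon$-LDP protocol there are two sequences $(P_i)$ satisfying Assumption~\ref{A2}, each constant on $\{i\le n/2\}$ and on $\{i>n/2\}$, such that:
\begin{enumerate}
\item[(a)] every estimator satisfies $\p(\|\hat\theta-\theta_\star\|\ge cr)\ge2/5$ under one of them;
\item[(b)] every region that covers $\theta_\star$ with probability at least $1-\alpha$ under both has diameter at least $cr$ with probability at least $0.9-2\alpha$ under both.
\end{enumerate}
\end{thm}

In the proof, the second half of the users moves the target close to a point $v$ that was unknown while the first half was questioned. The exact position of the target depends on the mean gradient of the first half near $v$. The server would therefore have had to measure this gradient at all candidate points.

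To match the bound we do measure it at all candidate points. Splitting the budget over $B$ points would give variance of order $B^2/\epsilon^2$. For the $B$ nodes of a regular grid, convexity permits a factorization (Lemma~\ref{features}) with variance of order
\[
(\log B)^2/\epsilon^2\quad(d=1),\qquad B^{1-1/d}/\epsilon^2\quad(d\ge2).
\]
For $d=1$ this is the hierarchical mechanism for range queries \citep{cormode}. The exponent $1-1/d$ is familiar from private halfspace counting \citep{muthu}. Algorithm~\ref{alg1} places the grid with a short run of LDP-SGD.

\begin{algorithm}[ht]
\caption{Confidence region for $\theta_\star$}\label{alg1}
\begin{algorithmic}
\State \textbf{Input:} $\rho$, $s$, $\kappa$ and constants $C_1\ge2$, $C_2$
\State Set $\bar\rho=\max\{\rho,N^{-1/(2s)}\}$ and $n_1=\lfloor1/(2\epsilon^2\bar\rho^2)\rfloor$
\State Run LDP-SGD on users $1,\dots,n_1$ with $\eta_i=2/(\kappa(i+1))$
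\State Choose an axis-parallel cube $\Theta'\subset\Theta$ of side $h_0=\min\{2,C_1\bar\rho\}$ that contains every $\theta\in\Theta$ with $\|\theta-\theta_{n_1}\|_\infty\le C_1\bar\rho/2$
\State Let $K$ be the least integer with $2^K\ge s$ and $h_02^{-K}\le r^{1/s}$, and let $V_K$ be the grid of mesh $h_02^{-K}$ in $\Theta'$
\For{$i=n_1+1,\dots,n$}
\State Estimate $(g(X_i,v))_{v\in V_K}$ by Example~\ref{bit}, with $\phi$ from Lemma~\ref{features}
\EndFor
\State Let $\hat R(v)$ be the average of these estimates
\State Extend $\hat R$ to $\Theta'$ by tensor product Lagrange interpolation at the $s$ nearest grid values in each coordinate
\State \textbf{Output:} $\hat C=\{\theta\in\Theta':\|\hat R(\theta)\|\le C_2r\}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{upper}
Let $\alpha\in(0,1)$. There are constants $C_1,C_2,C$, depending only on $d,s,\kappa,M,\alpha$, such that for all $N\ge2$ Algorithm~\ref{alg1} is an online $\epsilon$-LDP protocol and, under Assumptions~\ref{A1} and~\ref{A2},
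\[
\p\big(\theta_\star\in\hat C\ \text{ and }\ \diam\hat C\le Cr\big)\ge1-\alpha .
\]
\end{thm}

\begin{rem}\label{shuffle}~\\
(a) By the two theorems, the rate $N^{-1/2}$ is attainable if and only if $\rho=O(N^{-1/(2s)})$. The lower bound covers every function of the LDP-SGD iterates, and hence the block bootstrap with any block length.\\
(b) For $\rho=1$ we have $\Theta'=\Theta$, so the first stage is not used and Algorithm~\ref{alg1} is non-interactive. In regular models with arbitrary order, interaction therefore gains at most a constant factor.\\
(c) If the users are shuffled, LDP-SGD attains the rate $N^{-1/2}$ for every $\rho$ (Lemma~\ref{pilot}). Without privacy the order is irrelevant. Indeed, the gradients in \eqref{qr} form a bounded class of VC type, so their sample mean estimates $R$ uniformly at the rate $n^{-1/2}$.
\end{rem}

We now drop Assumption~\ref{A2}. The minimizer need no longer be unique, so we aim at a band for $L$ and at a small excess risk. A fixed grid of mesh $h$ is now wasteful. If many users have a kink at the same place, linear interpolation of $L$ has an error of order $h$ instead of $h^2$. The nodes should be adapted to the next user, about whom the past says nothing.

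We resolve this with two-sided approximations whose error the server can estimate. Fix an integer $K\ge0$ and let $T=4^{-K}\mathbb Z^d\cap\Theta$. Let $\F$ be the set of convex functions $f$ on $\R^d$ with $f(0)=0$ and $|f(t)-f(t')|\le\|t-t'\|_1$. By the Arzel\`a--Ascoli theorem there is a finite set $\F_0\subset\F$ such that every $\ell(\cdot,x)$ is within $4^{-K}$ of one of its elements, uniformly on $\Theta$. A {\it bracket of norm $\Gamma$} consists of vectors with $\|a^\pm(t)\|\le1$ and $\|\phi(f)\|\le\Gamma$ such that
\begin{equation}\label{bracket}
\langle a^-(t),\phi(f)\rangle\le f(t)\le\langle a^+(t),\phi(f)\rangle\qquad(t\in T,\ f\in\F_0).
\end{equation}
Lemma~\ref{brackets} provides, for every probability vector $\nu$ on $T$, a bracket of small norm with
\begin{equation}\label{narrow}
\sum_{t\in T}\nu(t)\,\langle a^+(t)-a^-(t),\phi(f)\rangle\le3d\,4^{-K}\qquad\text{for all }f\in\F_0 .
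\end{equation}
The server moves $\nu$ towards the points where the earlier brackets were wide. This step is the approachability argument of \citet{blackwell}, implemented with exponential weights \citep{cbl}.

\begin{algorithm}[ht]
\caption{Confidence band for $L$}\label{alg2}
\begin{algorithmic}
\State \textbf{Input:} $K$, $\alpha$
\State Take $\Gamma$ from Lemma~\ref{brackets} and $\sigma$ from Example~\ref{bit}
\State Set $q=\log(3|T|/\alpha)$, $\lambda=\sqrt{q/(8n\sigma^2)}$ and $\delta=\sigma\sqrt{8q/n}$
\For{$i=1,\dots,n$}
\State Let $\nu_i(t)$ be proportional to $\exp\big(\lambda\sum_{j<i}(U_j^+(t)-U_j^-(t))\big)$
\State Choose a bracket $(a_i^\pm,\phi_i)$ of norm $\Gamma$ that satisfies \eqref{narrow} for $\nu_i$
\State User $i$ takes the first $f_i\in\F_0$ within $4^{-K}$ of $\ell(\cdot,X_i)$ and reports $\phi_i(f_i)$ by Example~\ref{bit}
\State Set $U_i^\pm(t)=\langle a_i^\pm(t),Z_i\rangle$ for $t\in T$
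\EndFor
\State \textbf{Output:} $\hat L^\pm(\theta)=\frac1n\sum_iU_i^\pm(t_\theta)\pm\big(\delta+(d+1)4^{-K}\big)$, where $t_\theta\in T$ is nearest to $\theta$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{band}
Let $\Delta_N=N^{-1/2}(\log N)^2$ for $d\le3$ and $\Delta_N=(N^{-1}\log N)^{2/(d+1)}$ for $d\ge4$.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{A1} hold and $\alpha\in(0,1)$. There are $C,N_0$, depending only on $d,\alpha$, such that for $N\ge N_0$ and a suitable $K=K(N,d)$, Algorithm~\ref{alg2} is an online $\epsilon$-LDP protocol with the following property. For all $P_1,\dots,P_n$, with probability at least $1-\alpha$,
\[
\hat L^-\le L\le\hat L^+\le\hat L^-+C\Delta_N\qquad\text{on }\Theta .
\]
On this event every minimizer $\hat\theta$ of $\hat L^+$ satisfies $L(\hat\theta)-\min_\Theta L\le C\Delta_N$.
\item[(b)] Consider the loss \eqref{qr} and let $N\ge2$. For every online $\epsilon$-LDP protocol and every estimator $\hat\theta\in\Theta$ there is a sequence $(P_i)$ with at most one change point such that
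\[
\p\Big(L(\hat\theta)-\min_\Theta L\ge c\,N^{-\min\{1/2,\,2/(d+1)\}}\Big)\ge2/5,\qquad c=c(d,\tau)>0.
\]
\end{enumerate}
\end{thm}

\begin{rem}~\\
(a) Up to logarithms, the arrival order has no effect on the worst-case excess risk for $d\le3$. It has a polynomial effect for $d\ge4$. We have not closed the logarithmic gap between the two parts.\\
(b) On the event in part (a), the region $\{\theta:\hat L^-(\theta)\le\min\hat L^+\}$ contains every minimizer of $L$, and all its points have excess risk at most $2C\Delta_N$. In contrast to Algorithm~\ref{alg1}, it requires no knowledge of $\rho$, $s$, $\kappa$ or $M$.\\
(c) Part (a) holds for point masses. By conditioning on the data, it therefore applies to the empirical risk of an arbitrarily dependent sequence.\\
(d) A bracket can be found by a semidefinite program of size $2|T|+|\F_0|$. For the loss \eqref{qr} and fixed $d$, this size can be taken polynomial in $N$. For general losses we make no claim of computational efficiency.
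\end{rem}

\section{Examples}

We spell out the rates for the two models simulated by \citet{dg}.

{\bf Quantiles:} Here $R_i=F_i-\tau$, where $F_i$ is the distribution function of user $i$. The target is the $\tau$-quantile of the pooled population, which we assume to lie in $[-1,1]$. Assumption~\ref{A2} holds with $\rho=\max_i|F_i(\theta_\star)-\tau|$ if, on $[-1,1]$, the densities are bounded above and below and have $s-1$ bounded continuous derivatives. In arbitrary order the shortest valid interval has length of order
\[
\frac{\log(n\epsilon^2)}{\epsilon\sqrt n}.
\]
No fixed degree of smoothness removes the logarithm. For $s=2$ it disappears exactly if $\rho=O((n\epsilon^2)^{-1/4})$.

{\bf Quantile Regression:} The Jacobian of $R_i$ is $\E[zz^Tp_i(z^T\theta\mid w)]$, where $p_i$ is the conditional density of $y$. The first two parts of Assumption~\ref{A2} hold if these densities satisfy the conditions above on $[-d,d]$ and the matrices $\E[zz^T]$ are uniformly positive definite. If the linear quantile model is correct with one common coefficient vector, then $\rho=0$, however the law of the covariates changes. Otherwise the rate can be much slower. With four coefficients, as in \citet{dg}, the minimax rate in arbitrary order is $N^{-1/5}$ for $s=1$ and $N^{-2/7}$ for $s=2$. The worst-case excess risk is $N^{-2/5}$ up to a logarithmic factor.

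\begin{thebibliography}{99}\small
\bibitem[Aamand et al.(2025)]{aamand} A. Aamand, F. Boninsegna, A. Gentle, J. Imola and R. Pagh. Lightweight protocols for distributed private quantile estimation. {\it ICML}, 2025.
\bibitem[Blackwell(1956)]{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. {\it Pacific J. Math.} 6, 1956.
\bibitem[Bronshtein and Ivanov(1975)]{bi} E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. {\it Siberian Math. J.} 16, 1975.
\bibitem[Cai et al.(2026)]{cai} L. Cai, Q. Hu and S. Wu. Asymptotic anytime-valid quantile inference under local differential privacy. arXiv:2609.21338, 2026.
\bibitem[Cand\`es(1999)]{candes} E. J. Cand\`es. Harmonic analysis of neural networks. {\it Appl. Comput. Harmon. Anal.} 6, 1999.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N. Cesa-Bianchi and G. Lugosi. {\it Prediction, Learning, and Games}. Cambridge University Press, 2006.
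\bibitem[Cormode et al.(2019)]{cormode} G. Cormode, T. Kulkarni and D. Srivastava. Answering range queries under local differential privacy. {\it Proc. VLDB Endow.} 12, 2019.
\bibitem[Dagan and Feldman(2020)]{dagan} Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. {\it STOC}, 2020.
\bibitem[Dette and Graw(2024)]{dg} H. Dette and C. Graw. Uncertainty quantification by block bootstrap for differentially private stochastic gradient descent. arXiv:2405.12553, 2024.
\bibitem[Duchi et al.(2018)]{djw} J. C. Duchi, M. I. Jordan and M. J. Wainwright. Minimax optimal procedures for locally private estimation. {\it J. Amer. Statist. Assoc.} 113, 2018.
\bibitem[Dudley(1974)]{dudley} R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. {\it J. Approx. Theory} 10, 1974.
\bibitem[Dwork et al.(2006)]{dwork} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. {\it TCC}, 2006.
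\bibitem[Edmonds et al.(2020)]{enu} A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. {\it STOC}, 2020.
\bibitem[Fang et al.(2018)]{fang} Y. Fang, J. Xu and L. Yang. Online bootstrap confidence intervals for the stochastic gradient descent estimator. {\it J. Mach. Learn. Res.} 19, 2018.
\bibitem[Guha and McGregor(2009)]{guha} S. Guha and A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. {\it SIAM J. Comput.} 38, 2009.
\bibitem[Joseph et al.(2019)]{jmnr} M. Joseph, J. Mao, S. Neel and A. Roth. The role of interactivity in local differential privacy. {\it FOCS}, 2019.
\bibitem[Kasiviswanathan et al.(2011)]{kasi} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? {\it SIAM J. Comput.} 40, 2011.
\bibitem[Liu and Hu(2026)]{liu26} Y. Liu and Q. Hu. Locally private online quantile regression: estimation and inference. arXiv:2607.05312, 2026.
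\bibitem[Liu et al.(2023)]{liu23} Y. Liu, Q. Hu, L. Ding and L. Kong. Online local differential private quantile inference via self-normalization. {\it ICML}, 2023.
\bibitem[Muthukrishnan and Nikolov(2012)]{muthu} S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. {\it STOC}, 2012.
\bibitem[Smith et al.(2017)]{stu} A. Smith, A. Thakurta and J. Upadhyay. Is interaction necessary for distributed private learning? {\it IEEE Symposium on Security and Privacy}, 2017.
\bibitem[Ullman(2018)]{ullman} J. Ullman. Tight lower bounds for locally differentially private selection. arXiv:1802.02638, 2018.
\bibitem[Wang et al.(2018)]{wang} D. Wang, M. Gaboardi and J. Xu. Empirical risk minimization in non-interactive local differential privacy revisited. {\it NeurIPS}, 2018.
\end{thebibliography}

\appendix

\section{Technical assumptions}

\begin{cond}\label{A1}
The functions $\ell$ and $g$ are measurable. For every $x$, the function $\ell(\cdot,x)$ is convex on $\R^d$ and $\ell(0,x)=0$. For every $\theta\in\R^d$, the vector $g(x,\theta)$ is a subgradient of $\ell(\cdot,x)$ at $\theta$ and $\|g(x,\theta)\|_\infty\le1$.
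\end{cond}

\begin{cond}\label{A2}
For an integer $s\ge1$ and numbers $\kappa,M>0$ and $\rho\in[0,1]$, the following holds for all $i$.
\begin{enumerate}
\item $R_i$ is $s$ times continuously differentiable on $\Theta$, and the partial derivatives of its coordinates of orders $1,\dots,s$ are bounded by $M$.
\item $\langle R_i(\theta)-R_i(\theta'),\theta-\theta'\rangle\ge\kappa\|\theta-\theta'\|^2$ for all $\theta,\theta'\in\Theta$.
\item $R(\theta_\star)=0$ for some $\theta_\star\in\Theta$, and $\|R_i(\theta_\star)\|_\infty\le\rho$.
\end{enumerate}
\end{cond}

\begin{rem}
Assumption~\ref{A1} implies $\ell(\cdot,x)\in\F$. Assumption~\ref{A2} concerns only expectations, so $g(x,\cdot)$ may be discontinuous.
\end{rem}

\section{Proofs of the results in Section~\ref{main}}

Recall that $\bar\rho=\max\{\rho,N^{-1/(2s)}\}=uN^{-1/(2s)}$. Since $1\le r\sqrt N\le u^s$, we have
\begin{equation}\label{order}
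N^{-1/2}\le r\le r^{1/s}\le\bar\rho\le1 .
\end{equation}

\subsection{Proof of Theorem~\ref{lower}}

Put $H=2d/\min\{\tau,1-\tau\}\ge4$. For $\beta\in\Theta$, let $P^\beta$ be the law under which $w$ is uniform on $[-1,1]^{d-1}$ and $y-z^T\beta$ is independent of $w$ and uniform on $[-\tau H,(1-\tau)H]$. This interval contains $[-2d,2d]$. Hence the mean gradient under $P^\beta$ is
\[
H^{-1}\Sigma(\theta-\beta)\quad(\theta\in\Theta),\qquad \Sigma=\E[zz^T]=\operatorname{diag}(1,\tfrac13,\dots,\tfrac13).
\]
Let $0<b\le1/4$. We call a smooth even function $\Psi$ {\it admissible} if it is supported in $[-b,b]$ and its derivatives of orders $1,\dots,s$ are bounded by $1/2$. Write $\psi=\Psi'$. For $v\in[-b,b]^d$, let $P^{v,\pm}$ have density $1\pm\psi(y-z^Tv)$ with respect to $P^0$. The perturbation vanishes for $|y|>(d+1)b$ and integrates to zero in $y$. So $P^{v,\pm}$ is a probability law with the same marginal of $w$.

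Fix the protocol and $m\le n$. Let $\Q[P]$ be the law of $(O_1,\dots,O_m)$ when the first $m$ users have law $P$. We use two lemmas.

\begin{lemma}\label{info}
(a) For all laws $P,P'$ we have $\KL(\Q[P]\,\|\,\Q[P'])\le CN\TV(P,P')^2$.\\
(b) For admissible $\Psi$ and either sign,
\[
\frac1{(2b)^d}\int_{[-b,b]^d}\KL\big(\Q[P^0]\,\|\,\Q[P^{v,\pm}]\big)\,dv\le CNb^{1-d}A(\psi),\qquad A(\psi)=\sup_{\omega\ne0}\frac{|\hat\psi(\omega)|^2}{|\omega|^{d-1}} .
\]
\end{lemma}

\begin{lemma}\label{bump}
Let $\rho\ge N^{-1/(2s)}$ and $b=\rho/4$. For every $c_0>0$ there is an admissible $\Psi$ with $Nb^{1-d}A(\psi)\le c_0$ and $\Psi(0)\ge cr$, where $c=c(c_0,d,s)>0$.
\end{lemma}

It suffices to find two sequences of the required form whose targets are at distance at least $2cr$ and whose laws of $(O_1,\dots,O_n)$ are within $1/10$ in total variation. The two events $\{\|\hat\theta-\theta_\star\|<cr\}$ are then disjoint, so their probabilities under the respective sequences sum to at most $1.1$. This gives (a). A region as in (b) contains both targets with probability at least $0.9-2\alpha$, which gives (b).

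Suppose first that $\rho<N^{-1/(2s)}$, so that $r=N^{-1/2}$. Give all users the law $P^{\beta}$ with $\beta=\pm cre_1$. These sequences satisfy Assumption~\ref{A2} with drift $0$. The two laws are within $2cr/H$ in total variation. For small $c$, the claim follows from Lemma~\ref{info}(a) with $m=n$ and Pinsker's inequality.

Now let $\rho\ge N^{-1/(2s)}$ and $b=\rho/4$. Put $m=\lfloor n/2\rfloor$ and $p=m/n\in[1/3,1/2]$. By the two lemmas there are an admissible $\Psi$ with $\Psi(0)\ge cr$ and a point $v\in[-b,b]^d$ such that
\[
\KL\big(\Q[P^0]\,\|\,\Q[P^{v,+}]\big)+\KL\big(\Q[P^0]\,\|\,\Q[P^{v,-}]\big)\le1/100 .
\]
Pinsker's inequality gives $\TV(\Q[P^{v,+}],\Q[P^{v,-}])\le1/10$. Give the first $m$ users the law $P^{v,\pm}$ and the others the law $P^\beta$ with $\beta=v/(1-p)$. The conditional law of the later reports given the first $m$ does not depend on the sign. So the bound $1/10$ also holds for all $n$ reports.

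It remains to locate the targets and to verify Assumption~\ref{A2}. For $i\le m$ and $\theta\in\Theta$,
\[
R_i(\theta)=H^{-1}\big(\Sigma\theta\pm\E[z\Psi(z^T(\theta-v))]\big).
\]
The Jacobian is $H^{-1}\E[zz^T(1\pm\psi(z^T(\theta-v)))]$. Its eigenvalues are at least $1/(6H)\ge\kappa$. All partial derivatives of orders $1,\dots,s$ are bounded by $3/(2H)\le M$. The same bounds hold for $i>m$. Averaging over the users and using $\E z=e_1$ gives
\[
R(v+te_1)=H^{-1}\big(t\pm p\Psi(t)\big)e_1 .
\]
Since $p\Psi$ is a contraction, the equation $t+p\Psi(t)=0$ has a unique solution $t_0$. From $|\Psi|\le b/2$ we get $|t_0|\le b/4$. As $\Psi$ is even, the two targets are $v\pm t_0e_1\in\Theta$, and $\|R_i(\theta_\star)\|_\infty\le4b/H\le\rho$ for all $i$. Finally,
\[
|t_0|=p|\Psi(t_0)|\ge\Psi(0)/3-|t_0|/4 ,
\]
so $|t_0|\ge\Psi(0)/4\ge cr$. \qed

\subsection{Proof of Theorem~\ref{upper}}

\begin{lemma}\label{pilot}
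Under Assumptions~\ref{A1} and~\ref{A2}, LDP-SGD with $\eta_i=2/(\kappa(i+1))$ satisfies
\[
\E\|\theta_k-\theta_\star\|^2\le C\Big(\rho^2+\frac1{\epsilon^2(k+1)}\Big)\qquad(0\le k\le n).
\]
If the users are visited in uniformly random order, then $\E\|\theta_{\lfloor n/2\rfloor}-\theta_\star\|^2\le C/N$.
\end{lemma}

\begin{lemma}\label{features}
Let Assumption~\ref{A1} hold, and let $V_K$ be the regular grid with $(2^K+1)^d$ nodes in an axis-parallel cube. There are a measurable map $\phi$ and vectors $a_{v,j}$ of norm at most one such that, for all $x$, $v\in V_K$ and $j\le d$,
\[
g_j(x,v)=\langle a_{v,j},\phi(x)\rangle,\qquad\|\phi(x)\|\le\Gamma:=C\sum_{k=0}^K2^{k(d-1)/2}.
\]
\end{lemma}

Each user sends one $\epsilon$-LDP report, so the privacy claim holds. By \eqref{order} we have $n_1\le n/2$. Lemma~\ref{pilot} gives $\E\|\theta_{n_1}-\theta_\star\|^2\le C\bar\rho^2$. Choose $C_1$ so large that $\theta_\star\in\Theta'$ with probability at least $1-\alpha/2$. From now on we condition on the first $n_1$ reports and assume that $\theta_\star\in\Theta'$.

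Let $R'$ be the average of the $R_i$ with $i>n_1$. Since $\sum_iR_i(\theta_\star)=0$,
\begin{equation}\label{lost}
\|R'(\theta_\star)\|\le\sqrt d\,\frac{n_1\rho}{n-n_1}\le\frac{\sqrt d}{N\bar\rho}\le\sqrt d\,r .
\end{equation}
Let $h=h_02^{-K}$. We have $h_0\asymp\bar\rho$ and $h_0\ge\bar\rho\ge r^{1/s}$. The minimality of $K$ therefore gives
\[
r^{1/s}/(2s)\le h\le r^{1/s},\qquad 2^K\asymp\bar\rho\,r^{-1/s}.
\]
For $d\ge2$ the last quantity equals $u^{2s/(2s+d-1)}$, and for $d=1$ it is at most $u$. In both cases $\Gamma\le Cr\sqrt N$. By \eqref{mgf} and independence, the errors $\xi_v=\hat R(v)-R'(v)$ at the nodes satisfy
\[
\p(\|\xi_v\|>rt)\le2d\,e^{-ct^2}\qquad(t>0).
\]
At most $Cj^d$ nodes lie within distance $jh$ of $\theta_\star$, for $j=1,2,\dots$. A union bound shows that, for $C$ large enough, with probability at least $1-\alpha/2$,
\[
\|\xi_v\|\le Cr\big(1+\|v-\theta_\star\|/h\big)^{1/2}\qquad\text{for all }v\in V_K .
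\]
The interpolation at $\theta$ uses nodes within distance $Ch$ of $\theta$, and the absolute values of its weights sum to at most $C$. It reproduces polynomials of degree less than $s$. By Taylor's theorem its error for $R'$ is at most $Ch^s\le Cr$. Since $h\ge r/(2s)$, on the above event
\begin{equation}\label{field}
\|\hat R(\theta)-R'(\theta)\|\le C_3r\big(1+\|\theta-\theta_\star\|/r\big)^{1/2}\qquad(\theta\in\Theta').
\end{equation}
Take $C_2=C_3+\sqrt d$. Then \eqref{lost} and \eqref{field} give $\theta_\star\in\hat C$. For $\theta\in\hat C$ put $t=\|\theta-\theta_\star\|/r$. Strong monotonicity of $R'$ yields
\[
\kappa t\le\|R'(\theta)-R'(\theta_\star)\|/r\le C_2+\sqrt d+C_3\sqrt{1+t},
\]
and hence $t\le C$. \qed

\subsection{Proof of Theorem~\ref{band}}

\begin{lemma}\label{brackets}
For a sufficiently large $C=C(d)$, let $\Gamma=C2^{K(d-3)/2}$ if $d\ge4$ and $\Gamma=C(K+1)^{3/2}$ if $d\le3$. There is a finite list of brackets of norm $\Gamma$ such that, for every probability vector $\nu$ on $T$, one of them satisfies \eqref{narrow}.
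\end{lemma}

(a) The server takes the first suitable bracket in the list, which is a measurable function of the earlier reports. Each user sends one randomized bit, so the protocol is online $\epsilon$-LDP. Choose $K$ with $2^{K(d+1)}\asymp N/\log N$ if $d\ge4$, and with $4^K\asymp\sqrt N$ if $d\le3$. Then $q\le C\log N$ and
\begin{equation}\label{balance}
4^{-K}+\delta\le4^{-K}+C\Gamma\sqrt{N^{-1}\log N}\le C\Delta_N .
\end{equation}
For $N\ge N_0$ we have $q\le2n$, and therefore $2\lambda\Gamma\le2\lambda\sigma\le1$.

Let $\E_i$ denote expectation given the first $i-1$ reports. Put $\bar U^\pm=n^{-1}\sum_iU_i^\pm$ and $\tilde L=n^{-1}\sum_i\E f_i$. As $f_i$ is independent of the earlier reports, \eqref{mgf} and \eqref{bracket} give
\[
\E_iU_i^-(t)\le\E f_i(t)\le\E_iU_i^+(t).
\]
Apply \eqref{mgf} conditionally and use the Chernoff bound. Each of the events $\{\bar U^-(t)>\tilde L(t)+\delta\}$ and $\{\bar U^+(t)<\tilde L(t)-\delta\}$ has probability at most $\exp(-n\delta^2/(8\sigma^2))=\alpha/(3|T|)$. Moreover $|L(\theta)-\tilde L(t_\theta)|\le(d+1)4^{-K}$. Hence $\hat L^-\le L\le\hat L^+$ with probability at least $1-2\alpha/3$.

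To bound the width, put $D_i=U_i^+-U_i^-$. Then $0\le\E_iD_i(t)\le2\Gamma$, and \eqref{narrow} gives $\sum_t\nu_i(t)\E_iD_i(t)\le3d\,4^{-K}$. Using \eqref{mgf} and $e^x\le1+2x$ on $[0,1]$, we obtain
\[
\sum_t\nu_i(t)\,\E_ie^{\lambda D_i(t)}\le e^{8\lambda^2\sigma^2}\sum_t\nu_i(t)\big(1+2\lambda\E_iD_i(t)\big)\le\exp\big(8\lambda^2\sigma^2+6d\lambda4^{-K}\big).
\]
The left side equals $\E_i\Phi_i/\Phi_{i-1}$, where $\Phi_i=\sum_t\exp(\lambda\sum_{j\le i}D_j(t))$ and $\Phi_0=|T|$. Therefore $\E\Phi_n\le|T|\exp(q+6dn\lambda4^{-K})$. By Markov's inequality, with probability at least $1-\alpha/3$,
\[
\max_t\big(\bar U^+(t)-\bar U^-(t)\big)\le\frac{\log\Phi_n}{n\lambda}\le\frac{2q}{n\lambda}+6d\,4^{-K}=2\delta+6d\,4^{-K}.
\]
Together with \eqref{balance} this bounds the width. Finally, for every $\theta\in\Theta$,
\[
L(\hat\theta)\le\hat L^+(\hat\theta)\le\hat L^+(\theta)\le L(\theta)+C\Delta_N .
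\]

(b) For $d\ge3$, apply Theorem~\ref{lower} with $s=1$, $\rho=1$ and the largest permitted $\kappa$. Then $r=N^{-1/(d+1)}$, and Assumption~\ref{A2} implies $L(\theta)-L(\theta_\star)\ge\kappa\|\theta-\theta_\star\|^2/2$ on $\Theta$.

For $d\le2$, let all users have $w=0$ and $y\in\{-1,1\}$ with $\p(y=-1)=\tau\pm t$, where $t=cN^{-1/2}$. Then $L(\theta)=\pm t\theta_1$ on $\Theta$, so the two excess risks of any point sum to $2t$. For small $c$, Lemma~\ref{info}(a) shows that the two laws of the reports are within $1/10$ in total variation. Under one of them, the excess risk is therefore at least $t$ with probability at least $2/5$. \qed

\section{Proofs of Lemma~\ref{info} -- Lemma~\ref{brackets}}

\subsection{Proof of Lemma~\ref{info}}

Part (a) is due to \citet{djw}. Averaging against a fixed reference law, as in part (b), is a standard device in LDP lower bounds; see for example \citet{ullman}. The Fourier calculation is the one behind the admissibility condition for ridgelets \citep{candes}.

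Fix $i$ and the earlier reports, and let $Q(\cdot\mid x)$ be the resulting channel. Put $\bar Q=\int Q(\cdot\mid x)P(dx)$. By privacy, $Q(\cdot\mid x)$ has a density $o\mapsto q_o(x)\in[e^{-\epsilon},e^\epsilon]$ with respect to $\bar Q$. Under $P'$ the report has density $1+J_o\ge e^{-\epsilon}$, where
\[
J_o=\int(q_o(x)-1)\,(P'-P)(dx).
\]
The Kullback--Leibler divergence is bounded by the $\chi^2$ divergence. So the conditional divergence at step $i$ is at most
\begin{equation}\label{step}
\int\frac{J_o^2}{1+J_o}\,\bar Q(do)\le e\int J_o^2\,\bar Q(do).
\end{equation}
By the chain rule, $\KL(\Q[P]\,\|\,\Q[P'])$ is the sum of the conditional divergences, averaged over the earlier reports under $\Q[P]$. Since $|q_o-1|\le2\epsilon$, we have $|J_o|\le4\epsilon\TV(P,P')$. This proves (a).

For (b), take $P=P^0$ and $P'=P^{v,\pm}$. Let $p^0$ be the Lebesgue density of $P^0$ and put
\[
k(w,y)=(q_o(w,y)-1)\,p^0(w,y)\,\mathbb I\{|y|\le(d+1)b\}.
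\]
Then $\iint k^2\le C\epsilon^2b$. For $v=(v_1,v')\in[-b,b]^d$ we have $J_o=\pm J(v)$, where
\[
J(v)=\iint k(w,y)\,\psi(y-v_1-w^Tv')\,dy\,dw .
\]
This formula defines $J$ on all of $\R^d$. Its Fourier transform in $v_1$ is
\[
\hat\psi(-\omega)\int\hat k(w,\omega)\,e^{i\omega w^Tv'}dw ,
\]
where $\hat k$ is the transform in $y$. Plancherel's theorem in $v_1$, then in $v'$, and finally in $y$ gives
\[
\int_{\R^d}J(v)^2dv=\frac1{2\pi}\int|\hat\psi(\omega)|^2\Big(\frac{2\pi}{|\omega|}\Big)^{d-1}\int|\hat k(w,\omega)|^2dw\,d\omega\le(2\pi)^{d-1}A(\psi)\iint k^2 .
\]
For $d=1$ the variables $w$ and $v'$ are absent. The right side is at most $C\epsilon^2bA(\psi)$. Neither $\bar Q$ nor $\Q[P^0]$ depends on $v$. We may therefore average \eqref{step} over $v$ first and then sum over $i\le m$, which proves (b). \qed

\subsection{Proof of Lemma~\ref{bump}}

Take a smooth even function supported in $[-1,1]$ that equals $t^{2d}/(2d)!$ near $0$, and let $\Psi_0$ be its derivative of order $2d$. Then $\Psi_0$ is even and $\Psi_0(0)=1$. Its derivative $\psi_0$ satisfies
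\begin{equation}\label{decay}
|\hat\psi_0(\omega)|\le C\min\{|\omega|^{2d+1},|\omega|^{-1}\}.
\end{equation}
Let $c_1>0$ be a small constant.

If $d\ge2$, put $h=r^{1/s}/4$ and $\Psi(t)=c_1h^s\Psi_0(t/h)$. By \eqref{order}, $h\le b$. The derivatives of orders $1,\dots,s$ are bounded by $Cc_1$, and $\Psi(0)=c_14^{-s}r$. From $\hat\psi(\omega)=c_1h^s\hat\psi_0(h\omega)$ and \eqref{decay} we get $A(\psi)\le Cc_1^2h^{2s+d-1}$. In the present range $r=(\rho^{d-1}/N)^{s/(2s+d-1)}$, so $Nb^{1-d}A(\psi)\le Cc_1^2$.

If $d=1$, put $K=\lfloor\log_2u\rfloor$, $h_k=b2^{-k}$ and
\[
\Psi(t)=c_1N^{-1/2}\sum_{k=0}^K\Psi_0(t/h_k).
\]
Since $h_K\ge N^{-1/(2s)}/4$, the derivatives of orders $1,\dots,s$ are bounded by $Cc_1N^{-1/2}h_K^{-s}\le Cc_1$. By \eqref{decay}, $\sum_k|\hat\psi_0(h_k\omega)|\le C$ for all $\omega$, so $NA(\psi)\le Cc_1^2$. Also $\Psi(0)=c_1N^{-1/2}(K+1)\ge c_1r/2$.

In both cases a sufficiently small $c_1$ gives the claim. \qed

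\subsection{Proof of Lemma~\ref{pilot}}

Put $E_i=\E\|\theta_i-\theta_\star\|^2$ and $D=d\rho^2$. We have $\E\|O_i\|^2\le9d^3/\epsilon^2$. By strong monotonicity,
\[
2\langle R_i(\theta),\theta-\theta_\star\rangle\ge\kappa\|\theta-\theta_\star\|^2-\|R_i(\theta_\star)\|^2/\kappa\qquad(\theta\in\Theta).
\]
The projection does not increase the distance to $\theta_\star$. Hence
\[
E_i\le(1-\kappa\eta_i)E_{i-1}+\eta_iD/\kappa+9d^3\eta_i^2/\epsilon^2 .
\]
Multiplying by $i(i+1)$ and summing over $i\le k$ gives
\[
E_k\le\frac1{\kappa^2}\Big(D+\frac{36d^3}{\epsilon^2(k+1)}\Big)\qquad(k\ge1).
\]
Together with $E_0\le d$, this proves the first claim.

In random order, condition on the identities and reports of the users already visited. The mean gradient at step $i$ is then the average of the $R_j$ over the remaining users, which is again strongly monotone. For $i\le n/2$, its value at $\theta_\star$ is the mean of a sample of size at least $n/2$, drawn without replacement from vectors that sum to zero and have norm at most $\sqrt d$. Its expected squared norm is thus at most $2d/n$. The same recursion holds with $D=2d/n$, which proves the second claim. \qed

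\subsection{Proof of Lemma~\ref{features}}

We first record how several scales are combined. Given vectors $c_k$ and numbers $b_k>0$, $0\le k\le K$, put $B=\sum_kb_k$ and $\phi=(\sqrt{B/b_k}\,c_k)_k$. For vectors $a_k$ put $a=(\sqrt{b_k/B}\,a_k)_k$. Then
\begin{equation}\label{stack}
\sum_k\langle a_k,c_k\rangle=\langle a,\phi\rangle,\qquad\|a\|\le\max_k\|a_k\|,\qquad\|\phi\|^2=B\sum_k\|c_k\|^2/b_k .
\end{equation}

Let $V_k$ be the grid with $(2^k+1)^d$ nodes in the cube, and let $h_k$ be its mesh. For $k\ge1$, assign to each $v\in V_k$ a parent $v^-\in V_{k-1}$ with $\|v-v^-\|_\infty\le h_k$. Put
\[
c_0=(g(x,v))_{v\in V_0},\qquad c_k=(g(x,v)-g(x,v^-))_{v\in V_k}.
\]
Following the ancestors of $v\in V_K$ writes $g_j(x,v)$ as the sum of one entry from each $c_k$. By \eqref{stack} with $b_k=2^{k(d-1)/2}$, it suffices to show that $\|c_k\|^2\le C2^{k(d-1)}$. This is clear for $k=0$.

Let $k\ge1$, $h=h_k$ and $f=\ell(\cdot,x)$. For $v\in V_k$ define
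\[
S_v=\frac12\sum_{e\in\{-2h,2h\}^d}\big(f(v+e)-2f(v)+f(v-e)\big).
\]
The function $\chi(t)=f(t)-f(v)-\langle g(x,v),t-v\rangle$ is convex and nonnegative. Its values at the vertices of $v+[-2h,2h]^d$ sum to $S_v$, so $0\le\chi\le S_v$ on this cube. The vector $g(x,v^-)-g(x,v)$ is a subgradient of $\chi$ at $v^-$, and the points $v^-\pm he_j$ lie in the cube. Hence $h\|g(x,v)-g(x,v^-)\|_\infty\le S_v$. Since also $\|g\|_\infty\le1$,
\[
\|c_k\|^2\le\frac{2d}h\sum_{v\in V_k}S_v .
\]
For fixed $e$, the grid splits into at most $2d(2^k+1)^{d-1}$ maximal progressions with step $e$. Along each of them the second differences telescope, with a sum of at most $2\|e\|_1=4dh$. Thus $\sum_vS_v\le Ch2^{k(d-1)}$. \qed

\subsection{Proof of Lemma~\ref{brackets}}

We first construct brackets for a user whose law is known, and then remove this knowledge by the minimax theorem. The nodes come from the following lemma, which is proved in Section~\ref{pfnodes}. Its first part is a functional form of the polytope approximations of \citet{dudley} and \citet{bi}.

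\begin{lemma}\label{nodes}
Let $\bar f\in\F$ and $h=2^{-k}$ for an integer $k\ge0$. There is a set $V\subset\Theta$ with $|V|\le Ch^{-d}$ such that the following holds for every $t\in\Theta$.
\begin{enumerate}
\item[(a)] There is a probability vector $\lambda(t)$ on $V$ such that $If(t)=\sum_v\lambda_v(t)f(v)$ satisfies
\[
I\bar f(t)-\bar f(t)\le dh^2/8,\qquad0\le If(t)-f(t)\le dh/2\quad\text{for all }f\in\F .
\]
\item[(b)] There is $v\in V$ such that $t'=2v-t\in\Theta$ and $\bar f(t)+\bar f(t')-2\bar f(v)\le dh^2/4$.
\end{enumerate}
\end{lemma}

{\it Step 1: a known law.} Let $\mu$ be a law on $\F_0$, let $\bar f=\E_\mu f\in\F$, and let $m\ge0$ be an integer. For $k=0,\dots,m$, take $V_k$ and $I_k$ from Lemma~\ref{nodes}. Define
\[
c_0(f)=(f(v))_{v\in V_0},\qquad c_k(f)=(f(v)-I_{k-1}f(v))_{v\in V_k}\quad(k\ge1).
\]
For $k\ge1$, every entry of $c_k(f)$ is linear in $f$, nonpositive, and of absolute value at most $C2^{-k}$. Its mean absolute value under $\mu$ is therefore the absolute value of the same entry for $\bar f$, which is at most $C4^{-k}$. Consequently
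\begin{equation}\label{energy}
\E_\mu\|c_k(f)\|^2\le C2^{kd}\,2^{-k}\,4^{-k}=C2^{k(d-3)} .
\end{equation}
This bound also holds for $k=0$, since $|f|\le d$ on $\Theta$.

If $\pi_k$ is a probability vector on $V_k$ and $k\ge1$, then
\[
\sum_{v\in V_k}\pi_k(v)f(v)=\langle\pi_k,c_k(f)\rangle+\sum_{v\in V_{k-1}}\pi_{k-1}(v)f(v)
\]
for a probability vector $\pi_{k-1}$ that does not depend on $f$. By induction, every convex combination of values of $f$ on $V_m$ has the form $\sum_k\langle\pi_k,c_k(f)\rangle$ with $\|\pi_k\|\le1$.

For $t\in T$, take $v\in V_m$ and $t'$ from Lemma~\ref{nodes}(b), and put
\[
f^+(t)=I_mf(t),\qquad f^-(t)=2f(v)-I_mf(t').
\]
By convexity, $f^-(t)\le2f(v)-f(t')\le f(t)\le f^+(t)$ for every $f\in\F$. By linearity,
\begin{equation}\label{gap}
\E_\mu[f^+(t)-f^-(t)]=I_m\bar f(t)+I_m\bar f(t')-2\bar f(v)\le d\,4^{-m}/2 .
\end{equation}
Apply \eqref{stack} with $b_k=2^{k(d-3)/2}$, and write $B_m=\sum_{k\le m}b_k$. By \eqref{energy} we obtain
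\begin{equation}\label{average}
f^\pm(t)=\langle a^\pm(t),\phi(f)\rangle,\qquad\|a^\pm(t)\|\le3,\qquad\E_\mu\|\phi(f)\|^2\le C_4B_m^2,
\end{equation}
where $C_4$ depends only on $d$.

{\it Step 2: a norm bound for every user.} Example~\ref{bit} requires a bound on $\|\phi(f)\|$ for all $f$, whereas \eqref{average} holds only on average. We give the exceptional functions their own, coarser nodes.

Put $\mathcal G_0=\F_0$. For $j=0,\dots,K$, apply Step 1 with $m=K-j$ to the law $\mu(\cdot\mid\mathcal G_j)$, or to an arbitrary law if $\mu(\mathcal G_j)=0$. Call the resulting vectors $a_j^\pm,\phi_j$, and set
\[
\mathcal G_{j+1}=\{f\in\mathcal G_j:\|\phi_j(f)\|^2>8C_4B_{K-j}^2\}.
\]
Markov's inequality gives $\mu(\mathcal G_j)\le8^{-j}$.

We now form vectors with blocks indexed by $0,\dots,K+1$, the last block being a scalar. For $f\in\mathcal G_j\setminus\mathcal G_{j+1}$ with $j\le K$, let $\phi(f)$ equal $\phi_j(f)/B_{K-j}$ in block $j$ and zero elsewhere. For $f\in\mathcal G_{K+1}$, let it equal $1$ in the last block and zero elsewhere. Put
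\[
a^\pm(t)=\big(B_Ka_0^\pm(t),\ B_{K-1}a_1^\pm(t),\ \dots,\ B_0a_K^\pm(t),\ \pm d\big).
\]
The inequalities \eqref{bracket} hold. Moreover $\|\phi(f)\|\le C$ and $\|a^\pm(t)\|\le C(\sum_{m\le K}B_m^2)^{1/2}$. The last bound is at most $C2^{K(d-3)/2}$ for $d\ge4$ and at most $C(K+1)^{3/2}$ for $d\le3$. After rescaling we therefore have a bracket of norm $\Gamma$. All widths are nonnegative, so \eqref{gap} yields, for every $t\in T$,
\begin{equation}\label{known}
\E_\mu\langle a^+(t)-a^-(t),\phi(f)\rangle\le\sum_{j=0}^K8^{-j}\,\frac d2\,4^{j-K}+2d\,8^{-K-1}\le2d\,4^{-K}.
\end{equation}

{\it Step 3: an unknown law.} Identify a bracket of norm $\Gamma$ with the Gram matrix of its $2|T|+|\F_0|$ vectors. These matrices are the positive semidefinite ones that satisfy the bounds on the diagonal and the linear inequalities \eqref{bracket}. They form a compact convex set. For fixed $\nu$, the quantity
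\[
\sum_{t,f}\nu(t)\mu(f)\,\langle a^+(t)-a^-(t),\phi(f)\rangle
\]
is bilinear in the Gram matrix and in $\mu$. By \eqref{known} and the minimax theorem, there is one bracket for which it is at most $2d\,4^{-K}$ for all $\mu$, and in particular for all point masses. This bracket satisfies \eqref{narrow} in a neighbourhood of $\nu$. Finitely many such neighbourhoods cover the simplex. \qed

\section{Proofs of auxiliary results}

\subsection{Proof of \eqref{mgf}}\label{pfbit}

For a unit vector $e$ we have $\E[\tilde G\sign\langle\tilde G,e\rangle]=\sqrt{2/\pi}\,e$. Randomized response multiplies this mean by $\tanh(\epsilon/2)$, which proves the first identity.

Let $\xi=\langle a,Z\rangle$, let $\xi'$ be an independent copy, and let $S'$ be an independent uniform sign. Since $|\xi|=\sigma|\langle a,G\rangle|$, the variable $S'\xi$ is centered normal with variance $\sigma^2\|a\|^2$. By Jensen's inequality, symmetry and convexity,
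\[
\E e^{\lambda(\xi-\E\xi)}\le\E e^{\lambda S'(\xi-\xi')}\le\E e^{2\lambda S'\xi}=e^{2\lambda^2\sigma^2\|a\|^2}.
\]
This proves the second claim. \qed

\subsection{Proof of Lemma~\ref{nodes}}\label{pfnodes}

For $y\in\R^d$ put $F_y(t)=\bar f(t)+\|t-y\|^2/2$, and let $p(y)$ be its minimizer over $\Theta$. Write $p=p(y)$ and $p'=p(y')$. Strong convexity gives $F_{y'}(p')-F_{y'}(p)\le-\|p-p'\|^2/2$. Hence
\begin{equation}\label{prox}
F_y(p')-F_y(p)\le-\tfrac12\|p-p'\|^2+\langle p'-p,y'-y\rangle\le\tfrac12\|y-y'\|^2 .
\end{equation}
If $y_j\ge2$, then $p(y)_j=1$. Indeed, raising a coordinate $t_j<1$ to $1$ increases $\bar f$ by at most $1-t_j$ and decreases the quadratic term by more than that. Likewise, $y_j\le-2$ forces $p(y)_j=-1$. It follows that $p(y)$ does not change if the coordinates of $y$ are clipped to $[-2,2]$, because both minimizations take place on the same face of $\Theta$, where the two objectives differ by a constant.

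Let $Y=h\mathbb Z^d\cap[-2,2]^d$, $V'=p(Y)=p(h\mathbb Z^d)$ and $\gamma=dh^2/8$. Applying \eqref{prox} to a lattice point $y'$ nearest to $y$, we get
\begin{equation}\label{near}
\min_{v\in V'}F_y(v)\le\min_\Theta F_y+\gamma\qquad\text{for all }y\in\R^d .
\end{equation}

(a) Consider the linear program of minimizing $\sum_v\lambda_vF_0(v)$ over probability vectors $\lambda$ on $V'$ with $\sum_v\lambda_vv=t$. Its dual is feasible and has the value
\[
\sup_y\,\min_{v\in V'}\big(F_0(v)-\langle y,v-t\rangle\big)=F_0(t)+\sup_y\Big(\min_{v\in V'}F_y(v)-F_y(t)\Big).
\]
By \eqref{near} this is at most $F_0(t)+\gamma$. So the program is feasible, and an optimal $\lambda$ satisfies
\[
\big(I\bar f(t)-\bar f(t)\big)+\frac12\sum_v\lambda_v\|v-t\|^2\le\gamma .
\]
Both terms on the left are nonnegative, which gives the bound for $\bar f$. For $f\in\F$, Jensen's inequality and the Lipschitz condition give
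\[
0\le If(t)-f(t)\le\sum_v\lambda_v\|v-t\|_1\le\sqrt{2d\gamma}=dh/2 .
\]

(b) For $y\in Y$ consider the convex body $S_y=\{t\in\Theta:F_y(t)\le\min_\Theta F_y+\gamma\}$. Every $t\in\Theta$ equals $p(y')$ for $y'=t+g\in[-2,2]^d$, where $g$ is a subgradient of $\bar f$ at $t$. By \eqref{prox}, the sets $S_y$ therefore cover $\Theta$.

Every convex body $S\subset\R^d$ contains a set of at most $(4d+1)^d$ points that meets $(t+S)/2$ for each $t\in S$. The statement is affinely invariant, so by John's theorem we may assume that $S$ contains the unit ball and lies in the ball of radius $d$ about the origin. Then $(t+S)/2$ contains the closed ball of radius $1/2$ about the point $t/2\in S$. A maximal $1/2$-separated subset of $S$ meets this ball, and it has the stated size by comparison of volumes.

Let $V$ consist of $V'$ together with such a set for each $S_y$, $y\in Y$. Then $|V|\le Ch^{-d}$, and (a) remains valid. For $t\in S_y$ we find $v\in V$ and $t'\in S_y$ with $v=(t+t')/2$. Finally,
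\[
\bar f(t)+\bar f(t')-2\bar f(v)\le F_y(t)+F_y(t')-2F_y(v)\le2\gamma=dh^2/4 ,
\]
which completes the proof. \qed

\end{document}
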